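\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{fact}{Fact}[section]
\newtheorem{asmp}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{algo}{Algorithm}[section]
\newtheorem{rem}{Remark}[section]

\newcommand{\R}{\mathbb R}
\newcommand{\cS}{\mathcal S}
\newcommand{\cL}{\mathcal L}
\newcommand{\cO}{\mathcal O}
\newcommand{\prox}{\mathrm{Prox}}
\newcommand{\lr}[1]{\langle #1\rangle}

\title{The golden ratio primal-dual algorithm\\ as a Bregman proximal point method}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Chang and Yang that the golden ratio primal-dual algorithm (GRPDA) converges whenever $\tau\sigma\|K\|^2<\psi$ and $1<\psi\le(1+\sqrt5)/2$. The proof rests on one observation: after a shift of indices, GRPDA is an exact Bregman proximal point iteration, whose kernel is the primal function $g$ plus a quadratic form. This form is positive definite precisely when $\tau\sigma\|K\|^2<\psi$ and $1<\psi<2$. A single use of the three-point identity then gives convergence of the iterates and the $\cO(1/N)$ ergodic rate with its original constant. The golden ratio plays no role. We also show that the algorithm can diverge when $\partial g$ is replaced by a general monotone operator.
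\end{abstract}

\noindent\textbf{Keywords} Saddle point problem $\cdot$ golden ratio primal-dual algorithm $\cdot$ Bregman distance $\cdot$ proximal point method $\cdot$ convergence rate

\smallskip
\noindent\textbf{Mathematics Subject Classification} 47H05 $\cdot$ 65K10 $\cdot$ 90C25

\section{Introduction}

Let $g:\R^q\to(-\infty,+\infty]$ and $f:\R^p\to(-\infty,+\infty]$ be closed, proper and convex, and let $K\in\R^{p\times q}$. Many models in imaging and statistics ask for a minimizer of $g(x)+f(Kx)$. Primal-dual methods approach this task through the problem
\begin{equation}\label{pd}
\min_{x\in\R^q}\max_{y\in\R^p}\ \cL(x,y):=g(x)+\lr{Kx,y}-f^*(y),
\end{equation}
in which $f^*$ is the convex conjugate of $f$. This note concerns the convergence theory of one such method, the golden ratio primal-dual algorithm (GRPDA) of Chang and Yang \cite{CY21}.

\subsection{Notation and assumptions}

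All spaces carry the Euclidean inner product. We write $L=\|K\|$ and $\phi=(1+\sqrt5)/2$. For a closed proper convex function $\theta$ and $\lambda>0$, $\partial\theta$ is the subdifferential and $\prox_{\lambda\theta}(u)$ is the minimizer of $\theta+\frac1{2\lambda}\|\cdot-u\|^2$. The saddle points of $\cL$ form the set
\[
\cS=\{(\bar x,\bar y):\ -K^\top\bar y\in\partial g(\bar x),\ \ K\bar x\in\partial f^*(\bar y)\}.
\]
The following is our only standing assumption.

\begin{asmp}\label{asmp}
The set $\cS$ is nonempty.
\end{asmp}

The hypotheses in \cite{CY21} are that $g+f\circ K$ has a minimizer and that $K$ maps some relative interior point of $\operatorname{dom}g$ into the relative interior of $\operatorname{dom}f$. They imply Assumption~\ref{asmp} by the usual subdifferential calculus \cite[Theorems 23.5, 23.8 and 23.9]{Roc70}.

\subsection{Related algorithms and analyses}

The Arrow--Hurwicz method alternates a proximal descent step in $x$, of size $\tau$, with a proximal ascent step in $y$, of size $\sigma$. It need not converge. The primal-dual algorithm (PDA) of Chambolle and Pock \cite{CP11} adds an extrapolation and converges for $\tau\sigma L^2<1$. He and Yuan \cite{HY12} simplified its analysis by recognizing PDA as a proximal point method in a quadratic metric.

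GRPDA replaces the extrapolation by the averaging step of Malitsky \cite{Mal20}, which has a parameter $\psi$. The main theorem of Chang and Yang \cite[Theorem 3.1]{CY21} states that the iterates converge to a point of $\cS$ if
\begin{equation}\label{CYcond}
1<\psi\le\phi\quad\text{and}\quad\tau\sigma L^2<\psi,
\end{equation}
and \cite[Theorem 3.2]{CY21} adds an ergodic rate. Their proof sums three proximal inequalities and expands three inner products into squares. It then trades distances of the primal iterates for distances of their averages, discards a term with coefficient $\psi-1-1/\psi$, and absorbs the remaining cross term by Young's inequality. The discarded term is the source of the golden ratio.

A refined analysis \cite{CY22} allows $1<\psi<1+\sqrt3$ with $\tau\sigma L^2<\psi(2+2\psi-\psi^2)/(1+\psi)$, and relates GRPDA to PDA for least-squares and equality constrained problems. Variable step sizes are treated in \cite{CYZ22,STV25,Soe26}. The later proofs known to us keep the pattern just described; recent instances are \cite[Lemma 4.1]{Soe26} and, for variational inequalities, \cite[Lemma 2.2]{STV26}. Chang, Yang, Bai and Cao \cite[Section 3.1]{CYBC25} point out that a fixed point account of GRPDA is lacking, and leave open whether the algorithm extends to monotone inclusions.

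Our proof carries the idea of He and Yuan over to GRPDA by allowing a nonquadratic metric. The Bregman proximal point method \cite{CZ92,Eck93} seeks a zero of a monotone operator $A$ by generating, for a convex kernel $H$, sequences with
\begin{equation}\label{BPP}
h_n\in\partial H(w_n),\qquad h_n-h_{n+1}\in A(w_{n+1}).
\end{equation}
Its analysis through the three-point identity \cite{CT93} is classical, and nonsmooth kernels appear in \cite{Kiw97}. Kernels containing the coupling $\lr{Kx,y}$ are used for variants of PDA in \cite{Val19,JV22}. Taking a term of the objective as the kernel is familiar from Bregman iterative regularization \cite{OBGXY05}.

\subsection{Contributions}

\begin{itemize}
\item We show that GRPDA has the form \eqref{BPP} for an explicit pair $(H,A)$; see Lemma~\ref{lem}. To our knowledge this is new. Its proof consists of linear substitutions and contains no estimate.
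\item We deduce both theorems above from the classical argument for \eqref{BPP}, which we write out in full. One identity takes the place of the chain of expansions and estimates in \cite{CY21}. The same proof covers $1<\psi<2$, and it identifies $\tau\sigma L^2<\psi$ as a positive definiteness condition.
\item As a complement, we show that $\partial f^*$ may be replaced by any maximal monotone operator, whereas $\partial g$ may not.
\end{itemize}

\subsection{Organization}

Section~\ref{sec-prelim} recalls two elementary facts and the gap function. Section~\ref{sec-main} contains the proof. Section~\ref{sec-mono}, on which the proof does not depend, deals with monotone inclusions, and Section~\ref{sec-concl} concludes.

\section{Preliminaries}\label{sec-prelim}

\begin{fact}\label{fact-prox}
Let $\theta$ be closed, proper and convex, and let $\lambda>0$. Then $v=\prox_{\lambda\theta}(u)$ if and only if $(u-v)/\lambda\in\partial\theta(v)$. Moreover, the graph of $\partial\theta$ is closed.
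\end{fact}

\begin{fact}\label{fact-pd}
For $\alpha,\sigma>0$, the quadratic form $\frac\alpha2\|x\|^2+\lr{Kx,y}+\frac1{2\sigma}\|y\|^2$ is positive definite if and only if $\sigma L^2<\alpha$.
\end{fact}

Fact~\ref{fact-prox} is Fermat's rule together with \cite[Theorem 24.4]{Roc70}. Fact~\ref{fact-pd} holds because the form equals $\frac1{2\sigma}\|y+\sigma Kx\|^2+\frac12(\alpha\|x\|^2-\sigma\|Kx\|^2)$.

Given $(\bar x,\bar y)\in\cS$, the gap function used in \cite{CY21} is $G(x,y)=P(x)+D(y)$, where
\[
P(x)=g(x)-g(\bar x)+\lr{K^\top\bar y,x-\bar x},\qquad
D(y)=f^*(y)-f^*(\bar y)-\lr{K\bar x,y-\bar y}.
\]
Both $P$ and $D$ are convex, and they are nonnegative by the definition of $\cS$.

\section{Golden ratio primal-dual algorithm}\label{sec-main}

\subsection{GRPDA with fixed step sizes}

We state the algorithm of \cite{CY21} for a range of parameters that contains \eqref{CYcond}, since $\phi<2$.

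\medskip\hrule
\begin{algo}[GRPDA]\label{alg}\leavevmode
\begin{description}
\item[\normalfont\emph{Step 0.}] Take $\psi\in(1,2)$ and $\tau,\sigma>0$ with $\tau\sigma L^2<\psi$. Take $z_0=x_0\in\R^q$ and $y_0\in\R^p$.
\item[\normalfont\emph{Step 1.}] For $n=1,2,\dots$, compute
\begin{equation}\label{GRPDA}
\left\{\begin{aligned}
z_n&=\tfrac{\psi-1}{\psi}x_{n-1}+\tfrac1\psi z_{n-1},\\
x_n&=\prox_{\tau g}(z_n-\tau K^\top y_{n-1}),\\
y_n&=\prox_{\sigma f^*}(y_{n-1}+\sigma Kx_n).
\end{aligned}\right.
\end{equation}
\end{description}
\end{algo}
\hrule\medskip

\subsection{Connection with the Bregman proximal point method}

Define the positive constants
\[
\alpha=\frac\psi\tau,\qquad \kappa=(2-\psi)\alpha,\qquad \gamma=\frac{\kappa}{\psi-1}.
\]
For $w=(x,y,z)\in\R^q\times\R^p\times\R^q$, our kernel is
\[
H(w)=g(x)+Q(w),\qquad
Q(w)=\frac\alpha2\|x\|^2+\lr{Kx,y}+\frac1{2\sigma}\|y\|^2+\frac\gamma2\|z\|^2 .
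\]
By Fact~\ref{fact-pd}, the conditions of Step 0 say that $Q$ is positive definite. Our operator is the saddle point operator of $\cL(x,y)+\frac\kappa2\|x-z\|^2$, namely
\[
A(w)=\big(\partial g(x)+K^\top y+\kappa(x-z),\ \ \partial f^*(y)-Kx,\ \ \kappa(z-x)\big).
\]
Its graph is closed by Fact~\ref{fact-prox}, and its zeros are the points $\bar w=(\bar x,\bar y,\bar x)$ with $(\bar x,\bar y)\in\cS$. For such a point, the subgradient inequalities for $g$ and $f^*$ give
\begin{equation}\label{gap}
\lr{v,w-\bar w}\ \ge\ G(x,y)+\kappa\|x-z\|^2\ \ge\ G(x,y)\qquad\text{for all }v\in A(w).
\end{equation}

\begin{lem}\label{lem}
For $n\ge1$, put
\[
w_n=(x_n,\ y_{n-1},\ z_{n+1}),\qquad
h_n=\big(\alpha z_{n+1},\ Kx_n+\tfrac1\sigma y_{n-1},\ \gamma z_{n+1}\big).
\]
Then $h_n\in\partial H(w_n)$ and $h_n-h_{n+1}\in A(w_{n+1})$.
\end{lem}

\begin{proof}
Let $d_n=z_{n+1}-x_n$. The averaging step reads $z_n-z_{n+1}=(\psi-1)d_n$, so $z_n-x_n=\psi d_n$. By Fact~\ref{fact-prox}, the two proximal steps therefore read
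\begin{equation}\label{opt}
\xi_n:=\alpha d_n-K^\top y_{n-1}\in\partial g(x_n),\qquad
\eta_n:=\tfrac1\sigma(y_{n-1}-y_n)+Kx_n\in\partial f^*(y_n).
\end{equation}
Hence $h_n=(\xi_n,0,0)+\nabla Q(w_n)\in\partial H(w_n)$. Since $\alpha(\psi-1)=\alpha-\kappa$ and $\gamma(\psi-1)=\kappa$,
\begin{align*}
h_n-h_{n+1}&=\big((\alpha-\kappa)d_{n+1},\ \ \eta_n-Kx_{n+1},\ \ \kappa d_{n+1}\big)\\
&=\big(\xi_{n+1}+K^\top y_n-\kappa d_{n+1},\ \ \eta_n-Kx_{n+1},\ \ \kappa d_{n+1}\big)\in A(w_{n+1}).\qedhere
\end{align*}
\end{proof}

\subsection{Convergence results}

The following theorem contains \cite[Theorem 3.1]{CY21}.

\begin{thm}\label{thm-conv}
For every starting point, the iterates $(x_n,y_n)$ of Algorithm~\ref{alg} converge to a point of $\cS$.
\end{thm}

\begin{proof}
Consider the Bregman distance $B_n(w)=H(w)-H(w_n)-\lr{h_n,w-w_n}$. As $Q$ is quadratic,
\begin{equation}\label{lower}
B_n(w)=g(x)-g(x_n)-\lr{\xi_n,x-x_n}+Q(w-w_n)\ \ge\ Q(w-w_n).
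\end{equation}
Let $\bar w$ be a zero of $A$. The definition of $B_n$ gives the three-point identity below, in which all terms are finite, and Lemma~\ref{lem}, \eqref{gap} and \eqref{lower} give the inequality:
\begin{equation}\label{descent}
\begin{aligned}
B_n(\bar w)-B_{n+1}(\bar w)&=B_n(w_{n+1})+\lr{h_n-h_{n+1},\,w_{n+1}-\bar w}\\
&\ge Q(w_{n+1}-w_n)+G(x_{n+1},y_n).
\end{aligned}
\end{equation}
Thus $B_n(\bar w)$ is nonnegative and nonincreasing. Because $Q$ is positive definite, $\{w_n\}$ is bounded by \eqref{lower}, and $w_{n+1}-w_n\to0$ by \eqref{descent}. Since $h_n$ is a fixed linear function of $w_n$, the sequence $\{h_n\}$ is also bounded and $h_{n-1}-h_n\to0$.

Choose a convergent subsequence $w_{n_k}\to w^*$. As $h_{n-1}-h_n\in A(w_n)$ and $A$ has closed graph, $w^*$ is a zero of $A$. So $B_n(w^*)$ is nonincreasing. Lower semicontinuity of $H$ gives $\limsup_k B_{n_k}(w^*)\le0$. Therefore $Q(w^*-w_n)\le B_n(w^*)\to0$, that is, $w_n\to w^*$.
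\end{proof}

\begin{rem}
If we delete $g$ from the kernel and drop all terms containing $z$, then \eqref{BPP} becomes the He--Yuan form of PDA, with extrapolation in $y$ and step sizes $\tau/\psi$ and $\sigma$. The condition $\tau\sigma L^2<\psi$ is thus the usual PDA condition for these step sizes.
\end{rem}

\subsection{Ergodic convergence rate}

Summing \eqref{descent} yields the bound of \cite[Theorem 3.2]{CY21}, with the same constant.

\begin{thm}\label{thm-rate}
Let $(\bar x,\bar y)\in\cS$ and $N\ge1$. The averages $X_N=\frac1N\sum_{n=1}^Nx_n$ and $Y_N=\frac1N\sum_{n=1}^Ny_n$ of the iterates of Algorithm~\ref{alg} satisfy
\[
G(X_N,Y_N)\le\frac1{2\tau N}\Big(\frac{\psi}{\psi-1}\|z_2-\bar x\|^2+\frac\tau\sigma\|y_0-\bar y\|^2\Big).
\]
\end{thm}

\begin{proof}
Let $\bar w=(\bar x,\bar y,\bar x)$. By convexity, $P(x_{N+1})\ge0$ and \eqref{descent},
\[
N\,G(X_N,Y_N)\le P(x_1)+\sum_{n=1}^NG(x_{n+1},y_n)\le P(x_1)+B_1(\bar w).
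\]
To evaluate the right side, write $w_1-\bar w=(a,b,c)$. Then $\xi_1+K^\top\bar y=\alpha(c-a)-K^\top b$ by \eqref{opt}, and the equality in \eqref{lower} gives
\[
P(x_1)+B_1(\bar w)=\lr{\xi_1+K^\top\bar y,\,a}+Q(a,b,c)
=\frac{\alpha+\gamma}2\|c\|^2+\frac1{2\sigma}\|b\|^2-\frac\alpha2\|c-a\|^2 .
\]
The claim follows, since $c=z_2-\bar x$, $b=y_0-\bar y$ and $\alpha+\gamma=\frac{\psi}{\tau(\psi-1)}$.
\end{proof}

\begin{rem}
Both theorems also hold for $\psi=2$ and $\tau\sigma L^2<2$. Here $\kappa=\gamma=0$, and the proofs of Lemma~\ref{lem}, of \eqref{descent} and of Theorem~\ref{thm-rate} are unchanged. The form $Q$ now controls only $(x,y)$, so \eqref{descent} shows that $(x_n,y_n)$ is bounded and has increments tending to zero. The recursion
\[
z_{n+1}-x_{n+1}=\tfrac12(z_n-x_n)+(x_n-x_{n+1})
\]
then gives $z_n-x_n\to0$. Hence $\{w_n\}$ is bounded, $w_{n+1}-w_n\to0$, every cluster point has the form $(x^*,y^*,x^*)$, and the proof of Theorem~\ref{thm-conv} ends as before.

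In \cite[Section 5]{CY21}, the range $\phi<\psi\le2$ is considered only for two special functions $f$. On this range the bound $\tau\sigma L^2<\psi$ is less restrictive than the general bound of \cite{CY22}. For $\psi<\phi$ and for $2<\psi<1+\sqrt3$, that paper admits parameters which we do not cover.
\end{rem}

\section{GRPDA for monotone inclusions}\label{sec-mono}

The He--Yuan argument for PDA uses only the maximal monotonicity of $\partial g$ and $\partial f^*$, while our kernel contains the function $g$ itself. We now show that no argument of the first kind can work for GRPDA. Let $T_1$ and $T_2$ be maximal monotone operators on $\R^q$ and $\R^p$ such that
\begin{equation}\label{incl}
0\in T_1x+K^\top y,\qquad 0\in T_2y-Kx
\end{equation}
has a solution. Consider \eqref{GRPDA} with $(I+\tau T_1)^{-1}$ and $(I+\sigma T_2)^{-1}$ in place of $\prox_{\tau g}$ and $\prox_{\sigma f^*}$.

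\begin{prop}\label{prop}
\emph{(i)} If $T_1=\partial g$ and the parameters are as in Algorithm~\ref{alg}, then $(x_n,y_n)$ converges to a solution of \eqref{incl}.

\emph{(ii)} Let $p=q=2$, $K=I$ and $T_2=0$. For all $\psi>1$ and $\tau,\sigma>0$, there are a skew-symmetric matrix $T_1$ and a starting point for which $\|x_n\|\to\infty$.
\end{prop}

\begin{proof}
(i) Replace $\partial f^*$ by $T_2$ in the definition of $A$. Lemma~\ref{lem} is unchanged. The operator $A$ has closed graph and is monotone, so $\lr{v,w-\bar w}\ge0$ whenever $v\in A(w)$ and $0\in A(\bar w)$. The proof of Theorem~\ref{thm-conv} therefore applies with $0$ in place of $G$.

(ii) Identify $\R^2$ with $\mathbb C$ and consider the continuous function
\[
\chi(\lambda)=\frac{\psi(\lambda-1)}{\psi\lambda-1}+\frac{\tau\sigma}{\lambda-1},\qquad|\lambda|\ge1,\ \lambda\ne1 .
\]
On the unit circle $\operatorname{Re}\frac1{\lambda-1}=-\frac12$, so $\operatorname{Re}\chi(\lambda)\to-\tau\sigma/2$ as $\lambda\to1$ along the circle. By continuity, $\operatorname{Re}\chi$ is negative somewhere in the connected set $\{|\lambda|>1\}$. As $\chi(2)>0$, there are $\lambda$ with $|\lambda|>1$ and $t\in\R$ such that $\chi(\lambda)=-\mathrm i\tau t$. Let $T_1x=\mathrm itx$, so that $(0,0)$ solves \eqref{incl}, and put
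\[
x_n=\lambda^n,\qquad y_{n-1}=\frac{\sigma\lambda^n}{\lambda-1},\qquad z_n=\frac{(\psi-1)\lambda^n}{\psi\lambda-1}\qquad(n\ge1).
\]
Then $\psi z_{n+1}=(\psi-1)x_n+z_n$, $y_n=y_{n-1}+\sigma x_n$ and $z_n-\tau y_{n-1}=(1-\chi(\lambda))x_n=(I+\tau T_1)x_n$. So these are the iterates started from $x_0=z_0:=z_1$ and $y_0$, and $\|x_n\|=|\lambda|^n\to\infty$.
\end{proof}

In particular, the direct extension of GRPDA to general monotone inclusions, left open in \cite{CYBC25}, fails however small the step sizes are.

\section{Conclusions}\label{sec-concl}

GRPDA is a Bregman proximal point method in the variables $(x_n,y_{n-1},z_{n+1})$, with kernel $g+Q$. The convergence theorem and the ergodic rate of Chang and Yang both follow from the resulting inequality \eqref{descent}, and the only role of the parameter restrictions is to make $Q$ positive definite and $A$ monotone. We have not treated the accelerated and relaxed variants in \cite{CY21}. It would be interesting to know whether those variants, or the adaptive step size rules, admit a similar description with a varying kernel.

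\end{document}
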